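# Random waves and the emergence of clusters in transformer models of dimension three and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ tokens on $\mathbb S^{d-1}$, $d\ge3$, evolving under softmax self-attention at inverse temperature $\beta$. For iid uniform tokens we identify the first clustering phase in every joint limit with $N\gg\beta^{(d-1)/2}\to\infty$. It sets in within a bounded window around an explicit depth $T\sim\frac e4\log(N/\beta^{(d-1)/2})$. There, on the scale $\beta^{-1/2}$, the tokens converge to a parameter-free random solution of the nonlinear dynamics on $\mathbb R^{d-1}$: the eternal solution issued from Berry's random wave. Every smooth positive input density yields the same limit, up to a local factor and a shift in depth, when $N$ is polynomial in $\beta$. We deduce that order $\beta^{(d-1)/2}$ tight, isolated clusters form, and that their number obeys a law of large numbers. Unlike the periodic pattern found on the circle, the limit is spatially mixing, and its clusters coexist with filaments and sheets.

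## 1 Introduction

Tokens passing through a deep stack of self-attention layers can be modeled as interacting particles on a sphere (Sander et al., 2022; Geshkovski et al., 2023). At infinite depth they generically collapse to a single point. Long before this, simulations show many small clusters, and these intermediate states are the ones relevant to networks of finite depth. One would like to know when they appear, how many clusters they have, and how the clusters are arranged.

Bruno, Pasqualotto and Agazzi (2024) found the mechanism: the uniform measure is unstable, and its fastest mode amplifies the sampling fluctuations of the tokens. On the circle this mode is a cosine, and its periodicity survives the nonlinear evolution. For $d\ge3$ the mode is a random spherical harmonic, and their analysis stops before any cluster has formed. They proposed that the resulting states are spherical designs. The invariance property behind this proposal turns out to be false (Section 4.4), so a different description is needed.

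**Contributions.** We give this description in the low-temperature limit.

1. We construct the solution of the mean-field equation on $\mathbb R^{d-1}$ that leaves the constant state at time $-\infty$ along a given monochromatic wave, and we prove that it is unique (Theorem 3.1).
2. We prove that the tokens converge locally to this solution, driven by a Gaussian wave, through the fully nonlinear phase (Theorem 3.2). For uniform inputs the only requirement is that each token attends to a diverging number of others.
3. We prove that the number of tight clusters has order $\beta^{(d-1)/2}$ and satisfies a law of large numbers (Theorem 4.1). No family of clusters of smaller order can hold a positive fraction of the tokens (Theorem 4.2).
4. We show that the pattern is mixing and contains structures of every dimension from $0$ to $d-2$ (Theorem 4.3).

The clusters we count hold a positive fraction of the tokens. We do not prove that this fraction approaches one at later depths.

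**Related works.** The closest work is Bruno et al. (2024), which treats unnormalized attention at fixed $\beta$. Bruno et al. (2025) let $\beta$ grow sufficiently slowly with $N$, so that sampling fluctuations stay negligible. Eventual collapse goes back to Markdahl et al. (2018), and Geshkovski et al. (2024a) prove meta-stability for tokens that are already well separated. The scaling $\beta^{(d-1)/2}$ has been supported by counting features of the initial sample. Examples are the Rényi centers of causal attention (Karagodin et al., 2024) and the modes of a one-dimensional density estimator (Geshkovski et al., 2024b); see also the survey by Rigollet (2025). To our knowledge it had not been proved for clusters actually formed from a dense sample in $d\ge3$.

Outside this literature, Hairer, Lê and Rosati (2023) show that small random data in the Allen–Cahn equation generate interfaces along the nodal set of a universal Gaussian field. Our limit theorem is similar in spirit, but concerns a finite-wavelength instability with no maximum principle. The Gaussian field here is that of Berry (1977). Our counting argument adapts the barrier and sandwich method of Nazarov and Sodin (2016). We also use the weighted estimate of Combes and Thomas (1973) and an idea of Grenier (2000).

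**Structure of the paper.** Section 2 sets up the model. Section 3 states the limit theorem, Section 4 its consequences for clustering, and Section 5 concludes. The proofs are in Appendices A–E.

## 2 Framework and notation

We consider softmax attention with identity query, key and value matrices:
$$\dot x_i=\mathbf P_{x_i}\left(\frac{\sum_{j=1}^N e^{\beta x_i\cdot x_j}x_j}{\sum_{j=1}^N e^{\beta x_i\cdot x_j}}\right),\qquad \mathbf P_xy=y-(x\cdot y)x. \tag{SA}$$

Put $m=d-1$, and magnify the sphere to $M=\sqrt\beta\,\mathbb S^{d-1}$, with surface measure $dx$ and volume $|M|\asymp\beta^{m/2}$. Distances are Euclidean, and $B(x,r)$ denotes an open ball in $M$. We write $n=N/|M|$ for the number of tokens per unit volume.

**Assumption 1.** The dimension $d\ge3$ is fixed, and $N,\beta\to\infty$ along a sequence for which $n\to\infty$.

**Assumption 2.** The $x_i(0)$ are iid with a fixed $C^\infty$ density $f>0$ relative to the uniform probability measure. If $f\not\equiv1$, then $N\le\beta^C$ for some constant $C$.

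We regard $f$ also as a function on $M$. Let $G(x,y)=c_\beta e^{-|x-y|^2/2}$, normalized by $\int G(x,y)\,dy=1$, and use the same letter for the integral operator. The empirical measure of the points $\sqrt\beta x_i$ solves
$$\partial_t\mu+\operatorname{div}(\mu\,v[\mu])=0,\qquad v[\mu]=\nabla\log G\mu. \tag{1}$$
This equation also makes sense on $M=\mathbb R^m$, which we regard as the case $\beta=\infty$.

The linearization of (1) at a constant is $L=-\Delta G$. Let $D_k$ be the dimension of the space of spherical harmonics of degree $k$. On this space $-\Delta$, $G$ and $L$ act, respectively, by
$$q_k^2=\frac{k(k+d-2)}\beta,\qquad \hat G_k=\frac{I_{k+d/2-1}(\beta)}{I_{d/2-1}(\beta)},\qquad\gamma_k=q_k^2\hat G_k,$$
where the $I$'s are modified Bessel functions. On $\mathbb R^m$ the symbol of $L$ is $|q|^2e^{-|q|^2/2}$, which is largest at $|q|=\sqrt2$. We set
$$\gamma=2/e,\qquad\kappa=3\gamma/4.$$

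Define the depth $T>0$ and the recentered empirical measure by
$$\sum_{k\ge0}D_k\hat G_k^2e^{2\gamma_kT}=N,\qquad\qquad \mu_t=\frac1n\sum_{i=1}^N\delta_{\sqrt\beta\,x_i(T+t)}, \tag{2}$$
with $\mu_t=\mu_{-T}$ for $t<-T$.

For $U\in SO(d)$, let $\mu^U$ be the path $(\mu_t)$ seen from the point $o=\sqrt\beta\,Ue_d$. Precisely, we rotate by $U^{-1}$ and then apply the stereographic chart $x\mapsto 2(x_1,\dots,x_m)/(1+x_d/\sqrt\beta)$. This path belongs to the space $\mathcal C$ of vaguely continuous paths of Radon measures on $\mathbb R^m$, indexed by $\mathbb R$, with locally uniform convergence. The abbreviation w.h.p. means with probability tending to one.

## 3 Eternal solutions and local mean field limit

Let $\mathcal X$ be the space of solutions of $\Delta\xi=-2\xi$ on $\mathbb R^m$ that are $o(\log|x|)$ at infinity. It is a separable Banach space under the norm $\sup_x|\xi(x)|/\log(2+|x|)$. Write $\langle x\rangle=1+|x|$. The local size of a signed measure $\rho$ is measured by
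$$[\rho](x)=\sup\Big\{\Big|\int\varphi\,d\rho\Big|:\ \varphi\in C_c^\infty(B(x,1)),\ \|\varphi\|_{C^m}\le1\Big\}.$$

**Theorem 3.1 (Eternal solutions).** *Let $m\ge1$ and $\xi\in\mathcal X$. There is exactly one weak solution $\nu=\nu[\xi]\in\mathcal C$ of (1) such that, for each $t_0$, there is a constant $C$ with*
$$[\nu_t-1]\le Ce^{\kappa t}\langle x\rangle^m,\qquad |v[\nu_t]|\le Ce^{\kappa t}\langle x\rangle^{1/8},\qquad |v[\nu_t]-e^{\gamma t}\nabla\xi|\le Ce^{2\kappa t}\langle x\rangle^m \tag{3}$$
*for all $t\le t_0$. The map $\xi\mapsto\nu[\xi]$ is continuous and commutes with isometries. Moreover $\nu_t[e^{\gamma s}\xi]=\nu_{t+s}[\xi]$.*

Let $J(r)$ be the average of $\cos(r\omega_1)$ over $\omega\in\mathbb S^{m-1}$. *Berry's random wave* $\Xi$ is the centered Gaussian field on $\mathbb R^m$ with covariance $J(\sqrt2|x-y|)$. It grows at most like $\sqrt{\log|x|}$, so it belongs to $\mathcal X$ almost surely.

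**Theorem 3.2 (Local mean field limit).** *Under Assumptions 1 and 2, $T=(e/4+o(1))\log n$, and the following hold.*

1. *For each $U\in SO(d)$, with $\omega=Ue_d$, the path $\mu^U$ converges in law in $\mathcal C$ to*
$$\Big(f(\omega)\,\nu_{\,t-\frac e4\log f(\omega)}[\Xi]\Big)_{t\in\mathbb R}. \tag{4}$$
*At two points with $\omega'\ne\pm\omega$ the convergence is joint, and the limits are independent.*
2. *Let $\mathcal Q$ be the law of (4) when $\omega$ is uniform and independent of $\Xi$. For every bounded continuous $F:\mathcal C\to\mathbb R$,*
$$\int_{SO(d)}F(\mu^U)\,dU\longrightarrow\int F\,d\mathcal Q\qquad\text{in probability.}$$

**Remark 3.3.** The limit is the same whether $n$ diverges arbitrarily slowly or, for $f\equiv1$, arbitrarily fast. Ties among the $\gamma_k$ are allowed. The input density does not affect the shape of the pattern, which comes entirely from sampling noise. Denser regions simply reach it later.

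## 4 Dynamic meta-stability results

### 4.1 Meta-stability: setup and discussion

We count only clusters that are tight, isolated, heavy and at rest. Fix $\epsilon\in(0,1/4)$ and a compact interval $I$. Call $x$ an *$\epsilon$-center* if
$$\mu_t(B(x,\epsilon))>(1-\epsilon)\max\big\{\min f,\ \mu_t(\bar B(x,4-\epsilon))\big\}\qquad\text{for all }t\in I. \tag{5}$$
On the unit sphere, this says that a fixed cap of radius $\epsilon/\sqrt\beta$ holds at least a constant multiple of $N\beta^{-m/2}$ tokens. It also holds nearly all the tokens within distance about $4/\sqrt\beta$. Both properties persist throughout the depths $T+I$.

Two centers cannot be at a distance in $[2\epsilon,3]$. Otherwise their small balls would be disjoint, and each would carry more than half the mass of the union. The centers therefore split into classes of diameter at most $2\epsilon$, and points in different classes are more than $3$ apart. We call these classes *clusters*, and write $\mathcal N_{\epsilon,I}$ for their number.

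### 4.2 Meta-stability: precise statements

Assumptions 1 and 2 are in force.

**Theorem 4.1 (Number of clusters).** *There are numbers $c(\epsilon,I)\ge0$, nondecreasing in $\epsilon$ and otherwise depending only on $I$, $d$ and $f$, with the following properties.*

1. *$\mathcal N_{\epsilon,I}/|M|\to c(\epsilon,I)$ in probability at every continuity point of $c(\cdot,I)$, hence for all but countably many $\epsilon$.*
2. *$c(\epsilon,\{t\})\to0$ as $t\to-\infty$.*
3. *For every $\epsilon$ there is $t_\epsilon$ such that, for every compact interval $I\subset[t_\epsilon,\infty)$, we have $c(\epsilon,I)>0$, and there are $c',C>0$ with*
$$c'\beta^{(d-1)/2}\le\mathcal N_{\epsilon,I}\le C\beta^{(d-1)/2}\qquad\text{w.h.p.}$$

The next result concerns all the tokens, and all later depths simultaneously.

**Theorem 4.2 (No early collapse).** *For every $\alpha>0$ there is $c>0$ such that the following holds w.h.p. For all $t\ge0$, every family of caps of radius $\beta^{-1/2}$ that contains $\alpha N$ tokens at depth $T+t$ has at least $c\,\beta^{(d-1)/2}(1+t)^{-(d-1)}$ members.*

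To describe the geometry, put $\lambda=\sqrt2\pi$ and
$$\Pi_j=\Big(\lambda\sum_{i\in\mathbb Z}\delta_{\lambda i}\Big)^{\otimes(m-j)}\otimes\mathrm{Leb}_{\mathbb R^j},\qquad 0\le j\le m-1.$$
These are arrays of points for $j=0$, of filaments for $j=1$, and of sheets for $j\geq2$.

**Theorem 4.3 (Geometry of the pattern).** *The process $\nu[\Xi]$ is stationary, isotropic and mixing in space. For every $j$ and every vague neighborhood $O$ of $\Pi_j$, there is $t_O$ such that*
$$\mathbb P\big(\nu_t[s\,\Xi]\in O\text{ for all }t\in I\big)>0$$
*for all $s>0$ and all compact intervals $I\subset[t_O,\infty)$.*

By Theorem 3.2, each of these local structures is seen around a positive fraction of the sphere.

### 4.3 Description of the proof

**Linear phase.** The linearized flow concentrates the sampling noise near the wavenumber $\sqrt2$. A central limit theorem then produces $\Xi$ (Appendix B).

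**Quasi-linear phase.** This is the main difficulty. The volume diverges, so parts of the sphere become nonlinear long before a typical point does. The perturbation is therefore not uniformly small, and the softmax denominator has no uniform lower bound. We control the displacement of each token by a barrier that grows with the distance from the observation point (Appendix C). Where the barrier is small, it follows the linear growth rate. Where it is large, it is a high power of the linear amplitude, and it outruns a crude bound on the velocity. This is a spatially localized form of Grenier's idea of beating a bad growth constant with a high power. A uniqueness argument with time-dependent weights then identifies the limit (Appendix D).

**Clustering phase.** On $\mathbb R^m$, softmax attention preserves product measures. Sums of orthogonal plane waves therefore reduce to a one-dimensional problem, whose long-time limit we compute. These waves lie in the support of $\Xi$, so continuity and the law of large numbers turn them into a positive density of clusters (Appendix E).

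### 4.4 Comparison with spherical designs

Let $\mathcal H_k$ be the set of measures whose harmonic components all have degree divisible by $k$. The link with designs in Bruno et al. (2024, Section 4.4 and Appendix D) rests on the invariance of $\mathcal H_k$ under the flow.

**Proposition 4.4.** *For $d\ge3$ and $k\ge3$, the set $\mathcal H_k$ is invariant neither under softmax attention nor under unnormalized attention.*

*Proof.* Work on the unit sphere, with $Y=\operatorname{Re}(x_1+ix_2)^k$. At $\mu=1+aY$, the coefficient of $a$ in $\partial_t\mu$ is a multiple of $Y$. In both models, the coefficient of $a^2$ is a nonzero multiple of $\operatorname{div}(Y\nabla Y)=\frac12\Delta(Y^2)$. For softmax the factor is $-\hat G_k(1-\hat G_k)/\beta$.

Gaussian integration in polar coordinates gives $\int Y^2x_3^2\big/\int Y^2=1/(2k+d)\neq1/d$. Thus, for small $a\ne0$, $\partial_t\mu$ is not orthogonal to the degree-two harmonic $x_3^2-1/d$. ∎

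This does not affect the results of that paper on the circle.

## 5 Conclusions and future works

For $d\ge3$ and low temperature, the first clustering phase is described by one random object, $\nu[\Xi]$. The temperature sets its length scale, and the context length sets the depth at which it appears.

The main remaining question is its behavior as $t\to\infty$. Our lower bound on $c(\epsilon,I)$ is not uniform in $\epsilon$ or $I$. In particular, we do not show that filaments and sheets eventually lose all their mass to clusters. Our proof also uses the softmax normalization to bound velocities, and it does not cover unnormalized attention or growing $d$.

# Appendix

## A Preliminaries

Throughout, $\beta$ is large, and constants do not depend on $N$, $\beta$ or $T$. We fix a base point $o\in M$ and write $\langle x\rangle=1+|x-o|$. Every covariant derivative of $G(x,y)$ is bounded by $Ce^{-|x-y|^2/4}$, with $C$ depending on its order.

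### A.1 Spherical harmonics

Let $P_k(x,y)$ be the Gegenbauer polynomial of degree $k$ for $\mathbb S^m$, evaluated at $x\cdot y/\beta$ and normalized by $P_k(x,x)=1$. We use three classical facts (see Szegő, 1975, Chapters 7–8, for the bounds and asymptotics).

- The projection onto degree $k$ has kernel $D_kP_k/|M|$. Moreover $|P_k|\le1$ and $D_k\asymp(1+k)^{m-1}$.
- As $\beta\to\infty$, $P_k(x,y)-J(q_k|x-y|)\to0$, uniformly for bounded $q_k$ and $|x-y|$ (Mehler–Heine).
- For $m\ge2$, $P_k(x,y)\to0$ as $k\to\infty$, uniformly for $x\cdot y/\beta$ in a compact subset of $(-1,1)$.

**Lemma A.1.** *For every $j$, $\sup_k(1+q_k)^j|\hat G_k-e^{-q_k^2/2}|\to0$. In particular $\gamma_{\max}:=\max_k\gamma_k\to\gamma$.*

*Proof.* The kernel of $\Delta^jG$ has bounded $L^1$ norm, so $q_k^{2j}\hat G_k\le C_j$ for every $j$. This handles large $q_k$. For bounded $q_k$, the Mehler–Heine formula gives
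$$\hat G_k=\int G(o,y)P_k(o,y)\,dy=(2\pi)^{-m/2}\int_{\mathbb R^m}e^{-|y|^2/2}J(q_k|y|)\,dy+o(1)=e^{-q_k^2/2}+o(1).\qquad∎$$

### A.2 Weighted estimates

Here $M=\mathbb R^m$, $m\ge1$, is allowed. Call $w>0$ *tempered* if $w(y)\le C_0w(x)\exp(C_0|x-y|^{1/2})$ for all $x,y$. Constants below depend on $w$ only through $C_0$. A partition of unity gives
$$[\rho]\le w\quad\Longrightarrow\quad|\nabla^jG\rho|\le C_jw. \tag{6}$$
The same holds with $G$ replaced by any derivative of its kernel.

**Lemma A.2.** *Let $\gamma_+>\gamma$, let $w$ be tempered, and let $|\varphi|\le w$. Then for $t\ge0$,*
$$|e^{tL}\varphi|+|\nabla(e^{tL}\varphi-\varphi)|\le Ce^{\gamma_+t}w.$$
*The same holds for $\mathcal L=-\nabla\operatorname{div}G$, acting on vector fields on $\mathbb R^m$.*

*Proof.* Fix $x$ and put $E(y)=e^{-s|y-x|}$, with $0<s<1$. The kernel of $ELE^{-1}-L$ is bounded by $Cse^{-|y-y'|^2/8}$. By Schur's test and Lemma A.1, we can fix $s$ so that $ELE^{-1}$ has norm at most $\gamma_+$ on $L^2$. Hence
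$$\|Ee^{tL}\varphi\|_2\le e^{\gamma_+t}\|Ew\|_2\le Ce^{\gamma_+t}w(x).$$
Now write $e^{tL}\varphi-\varphi=\int_0^tLe^{rL}\varphi\,dr$, and apply Cauchy–Schwarz to the kernels of $L$ and $\nabla L$ at $x$. The symbol of $\mathcal L$ is $qq^\top e^{-|q|^2/2}$, so its norm is $\gamma$ and the same proof applies. ∎

## B The linear phase

Set $\eta=\mu_{-T}-f$ and $\ell_t=e^{(T+t)L}G\eta$. The kernel of $e^{\tau L}G$ is $K_\tau=|M|^{-1}\sum_kD_k\hat G_ke^{\gamma_k\tau}P_k$. Define
$$\sigma(\tau)^2=\frac1n\int K_\tau(x,y)^2dy=\frac1N\sum_kD_k\hat G_k^2e^{2\gamma_k\tau},\qquad p_\tau(k)=\frac{D_k\hat G_k^2e^{2\gamma_k\tau}}{N\sigma(\tau)^2}.$$
Then $p_\tau$ is a probability distribution, and (2) says that $\sigma(T)=1$.

**Lemma B.1.** *Under $p_\tau$, each moment of $q_k$ is bounded uniformly in $\tau\geq0$, and $q_k\to\sqrt2$ in probability as $\min(\tau,\beta)\to\infty$. Moreover $T=(e/4+o(1))\log n$, and for each $\gamma_1\in(0,\gamma)$,*
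$$\sigma(T+t)\le Ce^{\gamma_1t}\quad(-T\le t\le0),\qquad n^{-1/2}\le Ce^{-\gamma_1T}.$$

*Proof.* By Lemma A.1, the measures $|M|^{-1}\sum_kD_k\hat G_k^2\delta_{q_k}$ have bounded moments. Their mass on any fixed neighborhood of $\sqrt2$ is bounded below. Also $\gamma_k-q_k^2e^{-q_k^2/2}\to0$ uniformly. Given $s>0$, comparison with a sufficiently small neighborhood of $\sqrt2$ gives, for large $\beta$ and all $\tau\ge0$,
$$\sum_{|q_k-\sqrt2|>s}p_\tau(k)(1+q_k)^j\le C_{s,j}e^{-c_s\tau}.$$
This proves the first sentence. It follows that $(\log\sigma)'(\tau)=\sum_kp_\tau(k)\gamma_k$, which is nonnegative and bounded, tends to $\gamma$ as $\min(\tau,\beta)\to\infty$. Integrate, using $\sigma(0)^2\asymp1/n$ and $\sigma(T)=1$. ∎

Given $\gamma_-\in(0,\gamma)$, $\theta\in(0,1)$ and $A\ge1$, put $W_t(x)=Ae^{\gamma_-t}\langle x\rangle^\theta$. Consider the following conditions, required at every $x$:
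$$[\eta]\le W_{-T},\qquad|\ell_t|+|\nabla\ell_t|\le W_t\ \ (-T\le t\le0),\qquad\mu_{-T}\big(B(x,1+W_{-T}(x))\big)\ge c_0. \tag{H}$$

**Lemma B.2.** *There is $c_0=c_0(d,f)>0$ such that, for any $\gamma_-$ and $\theta$, (H) holds w.h.p. with a tight sequence of random constants $A$.*

*Proof.* Fix $\gamma_1\in(\gamma_-,\gamma)$. We use Rosenthal's inequality: for independent centered variables $Z_i$ in a Hilbert space and $j\ge2$,
$$\mathbb E\Big\|\sum Z_i\Big\|^j\le C_j\Big(\sum\mathbb E\|Z_i\|^2\Big)^{j/2}+C_j\sum\mathbb E\|Z_i\|^j.$$

Dirac masses are uniformly bounded in $H^{-m}(M)$, and a token falls in $B(x,2)$ with probability $O(n/N)$. Applying the inequality to the restriction of $\eta$ to $B(x,2)$ gives
$$\big\|\sup\nolimits_{B(x,1)}[\eta]\big\|_{L^j(\mathbb P)}\le Cn^{-1/2}\le Ce^{-\gamma_1T}.$$

Each $\Delta^a\partial_t^b\ell_t(x)$ is a sum of $N$ iid centered variables. By Lemma B.1 its variance is at most $C\sigma(T+t)^2$. For $t\le0$, the series for $K_\tau$ bounds each summand by
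$$Cn^{-1}e^{\gamma_{\max}(T+t)}\le n^{-1/2+o(1)}e^{\gamma_1t}. \tag{7}$$
Its $L^j(\mathbb P)$ norm is therefore $O(e^{\gamma_1t})$. By interior elliptic estimates and Sobolev embedding, the same holds for the supremum of any fixed derivative of $\ell$ over a unit space-time cylinder. Sum the $j$th moments, divided by $(e^{\gamma_-t}\langle x\rangle^\theta)^j$, over a net of cylinders. For $j\theta>m$ the sum is bounded, which gives the first two conditions.

For the third it suffices to take $A=1$. Let $x'$ run over a $\frac12$-net, and put $r'=\frac12(1+W_{-T}(x'))$. Each ball in (H) contains some $B(x',r')$. Unless this ball is all of $M$, it contains at least $cnr'$ tokens on average. For small $c_0$, Chernoff's inequality bounds the probability that it contains fewer than $c_0n$ tokens by
$$e^{-cnr'}\le e^{-c'n-c'\langle x'\rangle^\theta},$$
where we used $ne^{-\gamma_-T}\ge1$. The sum over $x'$ tends to zero. ∎

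**Lemma B.3.** *In the chart at $o=\sqrt\beta\,\omega$, the field $\ell_t$ converges in law to $\sqrt{f(\omega)}\,e^{\gamma t}\,\Xi$ in $C(\mathbb R;C^1_{\rm loc})$. At two points with $\omega'\ne\pm\omega$ the convergence is joint, with independent limits.*

*Proof.* The preceding moment bounds extend to bounded positive times, and they give tightness. Next,
$$\mathbb E|\ell_t(x)-e^{\gamma t}\ell_0(x)|^2\le C\sum_kp_T(k)(e^{\gamma_kt}-e^{\gamma t})^2\to0.$$
By (7) and Lindeberg's theorem, it remains to find the limit of
$$\operatorname{Cov}(\ell_0(x),\ell_0(x'))=\frac1n\int K_T(x,y)K_T(x',y)f(y)\,dy-\frac1N(K_Tf)(x)(K_Tf)(x').$$

If $f\equiv1$, this equals $\sum_kp_T(k)P_k(x,x')-1/N$. By Lemma B.1 and Section A.1, it is $J(\sqrt2|x-x'|)+o(1)$ at bounded distance, and $o(1)$ between the two charts.

Otherwise $T=O(\log\beta)$. The operator $L$ is bounded on exponentially weighted $L^\infty$, so $|K_T(x,y)|\le Ce^{CT-|x-y|}$. We may thus cut $K_T(x,\cdot)$ off outside $B(x,\beta^{1/8})$, with an error smaller than any power of $\beta$. On this ball $f=f(\omega)+o(1)$. By Cauchy–Schwarz, the first term is $f(\omega)$ times its value for uniform tokens, up to $o(1)$. The second term is $O(\beta^{m/8}/|M|)=o(1)$. ∎

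## C The quasi-linear and nonlinear phases

### C.1 The smooth background

We first subtract the slow evolution of the input density.

**Lemma C.1.** *There are exponents $\kappa\le\gamma_-<\gamma<\gamma_+<2\kappa$, numbers $\delta\ge0$, and smooth densities $(\bar\mu_t)_{|t|\le T}$ with $\bar\mu_{-T}=f$ and $\sup|\bar\mu_t-f|\to0$, such that the following holds. With $\bar v=v[\bar\mu]$ and $\mathsf r=\partial_t\bar\mu+\operatorname{div}(\bar\mu\bar v)$,*
$$C^{-1}\le\bar\mu\le C,\qquad|\nabla\bar\mu|\le C\delta,\qquad|\mathsf r|\le\delta e^{-\gamma T}, \tag{8}$$
*and $\delta':=\delta\,Te^{2(\gamma_+-\gamma_-)T}\to0$.*

*Proof.* If $f\equiv1$, take $\bar\mu=1$ and $\delta=0$. Otherwise take $\delta=\beta^{-1/2}$. Since $T=O(\log\beta)$, we have $\delta'\to0$ once $\gamma_+-\gamma_-$ is small enough.

On the unit sphere, (1) reads $\partial_tg=\beta^{-1}\mathcal F(g)$, where $\mathcal F(g)=-\operatorname{div}(g\nabla\log Gg)$. The averaging operator $G$ commutes with rotations, so it is bounded on each $C^j$ uniformly in $\beta$. Hence $\mathcal F:C^{j+2}\to C^j$ is bounded and Lipschitz, uniformly in $\beta$, on bounded sets of functions that are bounded below by a positive constant.

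The iterates $g^0=f$, $g^{i+1}_t=f+\beta^{-1}\int_{-T}^t\mathcal F(g^i_r)\,dr$ thus satisfy $\|g^{i+1}-g^i\|_{C^j}\le C_{i,j}(T/\beta)^{i+1}$, by induction on $i$. The residual of $g^i$ is $\beta^{-1}(\mathcal F(g^{i-1})-\mathcal F(g^i))=O((T/\beta)^i)$. Take $\bar\mu=g^i$ for a large fixed $i$. ∎

### C.2 The main estimate

The next result is deterministic. It applies to a finite particle system on $M$, or to a solution on $\mathbb R^m$, $m\ge1$, whose displacement field is $C^1$ in time with values in $L^\infty$. In either case $\eta=\mu_{-T}-\bar\mu_{-T}$, $\ell_t=e^{(T+t)L}G\eta$ and $v=v[\mu]$.

**Proposition C.2.** *Fix $\gamma_\pm$ as above, the constant in (8), and $c_0$. There are $\theta,\zeta>0$ with the following property. Suppose that (8) and (H) hold, that $\delta'\le\zeta$, and that $1\le t_0\le T$. Then on $[-T,t_0]$,*
$$[\mu-\bar\mu]\le C'e^{\kappa t}\langle x\rangle^m,\quad|v-\bar v|\le C'e^{\kappa t}\langle x\rangle^{1/8},\quad\Big|v-\bar v-\frac{\nabla\ell}{\bar\mu}\Big|\le C'(e^{2\kappa t}+\delta')\langle x\rangle^m. \tag{9}$$
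*The constant $C'$ depends only on $A$, $t_0$ and the fixed constants.*

*Proof.* By (8), $G\bar\mu=\bar\mu+O(\delta)$, and $\bar v=O(\delta)$ in every $C^j$. Let $X_t$ and $\bar X_t$ be the flows of $v$ and $\bar v$ from time $-T$. For small $\zeta$, the map $\bar X_t$ moves points by at most $1$, and it and its inverse have bounded derivatives up to order $m$.

*The barrier.* The number $\zeta<1$ is chosen in Step 4. Set $p=1/\zeta$ and $\theta=1/(8p)$. By Lemma A.2, we may enlarge $A$ so that the bound on $\ell$ in (H) holds up to $t_0$. We may also replace $\langle x\rangle$ by $R+|x-o|$ in $W$, for any $R\ge1$. Define
$$Y=W/\zeta,\qquad H=Y(2Y/\zeta)^{p-1},\qquad\Psi=Y+H,\qquad S=1+\Psi.$$
For $t\le t_0$ we have
$$\Psi_t(x)\le C(A,t_0,\zeta)\,e^{\kappa t}(R+|x-o|)^{1/8}. \tag{10}$$
Choose $R$ so large that $\Psi_t(x)\le R+|x-o|$. Since $\Psi(x')\le\Psi(x)\big(1+\frac{|x-x'|}{R+|x-o|}\big)^{1/8}$, the following then hold:

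- $W\le\Psi$, and $\Psi$ is tempered with an absolute constant;
- $\Psi$ is $\frac18$-Lipschitz in space;
- $\Psi_r\le e^{-\gamma_-(t-r)}\Psi_t$ for $r\le t$.

Steps 1–3 use only these three properties. **Their constants therefore do not depend on $\zeta$, $A$, $R$ or $t_0$.** We make the bootstrap assumption that, up to some time,
$$|X_t(a)-\bar X_t(a)|\le\Psi_t(a)\qquad\text{for all }a\in\operatorname{supp}\mu_{-T}. \tag{11}$$

*Step 1: a crude bound.* Write $S=S_t(x)$. By (11), $|X_t(a)-a|\le S+|a-x|/8$. By (H), $\mu_{-T}(B(a,\frac12))\le CS_t(a)$ for every $a\in M$, and $\mu_{-T}(B(x,S))\ge c_0$. Consequently
$$\mu_t(B(x,r))\le\mu_{-T}\big(B(x,\tfrac87(r+S))\big)\le C(r+S)^{m+1},\qquad\mu_t(B(x,3S))\ge c_0.$$
In particular $G\mu_t(x)\ge ce^{-9S^2/2}$. For $r\ge6S$, the probability measure $G(x,y)\mu_t(dy)/G\mu_t(x)$ therefore gives mass at most $Ce^{-r^2/4}$ to $\{|y-x|>r\}$. The velocity $v_t(x)$ is the tangential part of the mean of $y-x$ under this measure. Hence
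$$|v|\le CS. \tag{12}$$

*Step 2: the perturbation.* Let $\rho=\mu-\bar\mu$ and $\phi=G\rho$. We claim that, for each $j$,
$$[\rho]+|\nabla^j\phi|\le C_j\Psi S^m. \tag{13}$$
By (6) it suffices to bound $[\rho]$. Where $\Psi\ge1$, Step 1 does so. Where $\Psi_t(x)\le1$, take a test function $\varphi$ from the definition of $[\rho](x)$ and write
$$\int\varphi\,d\rho_t=\int(\varphi\circ X_t-\varphi\circ\bar X_t)\,d\mu_{-T}+\int\varphi\circ\bar X_t\,d\eta+\int\varphi\,d\big((\bar X_t)_\#\bar\mu_{-T}-\bar\mu_t\big).$$
Only points within a bounded distance of $x$ contribute to the first term, so it is at most $C\Psi_t(x)$ by (11). The second is at most $CW_{-T}(x)$. The third is at most $CT\sup|\mathsf r|\le CW_{-T}(x)$. This proves (13).

*Step 3: linearization.* Put $\mathcal E=(\delta+\Psi)\Psi S^m$. We claim that
$$|v-\bar v-\nabla\phi/\bar\mu|+[v\rho]\le C\mathcal E, \tag{14}$$
where the vector measure $v\rho$ is estimated componentwise.

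Suppose first that $\Psi(x)$ is below a small fixed constant. Then (13) gives $|\phi|\le G\bar\mu/2$ on $B(x,1)$. Expanding $v-\bar v=\nabla\log(1+\phi/G\bar\mu)$ bounds the first term. It also gives $\|v\|_{C^m(B(x,1))}\le C(\delta+\Psi)$, which bounds the second. At all other points $S\le C\Psi$, and Step 1 bounds both terms by $CS^{m+2}\le C\mathcal E$.

Subtracting the equations for $\mu$ and $\bar\mu$ gives
$$\partial_t\phi=L\phi+\mathcal R,\qquad\mathcal R(x)=\int\nabla_yG(x,y)\cdot\big(v\rho+\bar\mu(v-\bar v)-\nabla\phi\big)(dy)-G\mathsf r(x).$$
By (6), (8) and (14), $|\mathcal R|+|\nabla\mathcal R|\le C\mathcal E$. Since $\phi_{-T}=\ell_{-T}$ and $\gamma_+<2\gamma_-$, Lemma A.2 yields
$$|\nabla\phi_t-\nabla\ell_t|\le C\int_{-T}^te^{\gamma_+(t-r)}\mathcal E_r\,dr\le C(\delta'+\Psi_t)\Psi_tS_t^m.$$
Together with (14), this gives
$$|v-\bar v-\nabla\ell/\bar\mu|\le C(\delta'+\Psi)\Psi S^m. \tag{15}$$

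*Step 4: closing the bootstrap.* Use (15) where $\Psi\le1$, and (12) elsewhere. We obtain
$$|v-\bar v|\le C\big(W+\delta'\Psi+\min(\Psi,\Psi^2)\big). \tag{16}$$
Since $R+|X_t(a)-o|\le3(R+|a-o|)$, the weights at $X_t(a)$ are at most an absolute constant times those at $a$. Also $\bar v$ is $C\delta$-Lipschitz. Therefore
$$\frac d{dt}|X_t(a)-\bar X_t(a)|\le C_*\big(W+\delta'\Psi+\min(\Psi,\Psi^2)\big)(a),$$
with $C_*$ independent of $\zeta$.

Choose $\zeta\le\gamma_-/(8C_*)$, and note that $\partial_t\Psi=\gamma_-(Y+pH)$. Each of the first two terms on the right is then at most $\frac18\partial_t\Psi$. For the third there are two cases.

- If $Y\le\zeta/2$, then $\Psi\le\zeta$, so $C_*\Psi^2\le\frac18\partial_t\Psi$.
- If $Y>\zeta/2$, then $\Psi\le2H$, so $C_*\Psi\le\frac14\gamma_-pH\le\frac14\partial_t\Psi$.

Integrating gives (11) with $\Psi/2$ in place of $\Psi$. By continuity, (11) holds on all of $[-T,t_0]$. Finally, insert (10) into (13), (16) and (15). Since $(m+2)/8\le m$, this gives (9). ∎

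## D Identification of the limit

### D.1 Uniqueness

Let $\nu$ be a solution satisfying (3). By (6), $\nabla v[\nu_t]=O(e^{\kappa t})$ on compact sets as $t\to-\infty$. The velocity is smooth in space and has sublinear growth, so $\nu$ is transported by its flow. As the starting time tends to $-\infty$, this flow converges locally uniformly to a map $\mathrm{id}+u_t$, and $\nu_t=(\mathrm{id}+u_t)_\#\mathrm{Leb}$.

Since $G\xi=e^{-1}\xi$, all derivatives of $\xi$ have logarithmic growth. Integrating (3) along trajectories therefore gives, for $t\le t_0$,
$$|u_t(a)|\le Ce^{\kappa t}\langle a\rangle^{1/8},\qquad|u_t(a)-\gamma^{-1}e^{\gamma t}\nabla\xi(a)|\le Ce^{2\kappa t}\langle a\rangle^m. \tag{17}$$
Moreover $\partial_tu=\mathcal V[u]$, where
$$\mathcal V[u](a)=\int z\,\pi_a(db),\qquad z=b-a+u(b)-u(a),$$
and $\pi_a$ is the probability measure proportional to $e^{-|z|^2/2}\,db$.

**Lemma D.1.** *For each $\xi\in\mathcal X$, at most one solution satisfies (3).*

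*Proof.* Let $u,u'$ correspond to two solutions, and put $h=u-u'$. Fix $t_0$ and let $t\le t_0$. For $s\in[0,1]$, put $w^s(a)=\langle a\rangle^m\exp(s\langle a\rangle^{1/2})$. These weights are uniformly tempered. We first show that, for any $B>0$,
$$|h_t|\le Bw^s\quad\Longrightarrow\quad|\mathcal V[u_t]-\mathcal V[u_t']-\mathcal Lh_t|\le CBe^{\kappa t}\langle a\rangle^{1/2}w^s. \tag{18}$$

Evaluate $z$ and $\pi_a$ at any field in the convex hull of $0$, $u_t$ and $u'_t$. By (17), $|z-(b-a)|\le C\langle a\rangle^{1/8}+|b-a|/2$. The normalizing constant of $\pi_a$ is thus at least $c\exp(-C\langle a\rangle^{1/4})$. It follows that
$$\pi_a(|b-a|>r)\le Ce^{-cr^2}\qquad\text{for }r\ge C\langle a\rangle^{1/8}.$$
Also $w^s(b)\le w^s(a)\exp(C|b-a|\langle a\rangle^{-1/2})$. Hence, for any $g$ in the same convex hull, the following bounds hold in every $L^j(\pi_a)$:
$$z=O(\langle a\rangle^{1/8}),\qquad g(b)-g(a)=O(e^{\kappa t}\langle a\rangle^{1/8}),\qquad\tilde h:=h_t(b)-h_t(a)=O(Bw^s(a)).$$

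The derivative of $\mathcal V$ in the direction $h_t$ is $\mathbb E_{\pi_a}\tilde h-\operatorname{Cov}_{\pi_a}(z,z\cdot\tilde h)$. At the zero field this equals $\mathcal Lh_t$. Differentiating again in the direction $g$ produces finitely many products of expectations. Each product contains one factor $\tilde h$, one factor $g(b)-g(a)$, and at most three factors $z$. It is therefore $O(Be^{\kappa t}\langle a\rangle^{4/8}w^s(a))$. Taylor's formula gives (18).

Now suppose that $h_{t_1}=0$, or that $t_1=-\infty$. Let $s(t)=\Lambda(e^{\kappa t}-e^{\kappa t_1})$, and restrict to times $t\in(t_1,t_0]$ with $s(t)\le1$. Fix $\gamma_+\in(\gamma,2\kappa)$. By (17),
$$B=\sup_{t,a}\frac{|h_t(a)|}{e^{\gamma_+t}w^{s(t)}(a)}<\infty.$$
Duhamel's formula from $t_1$ has no boundary term. For $t_1=-\infty$ this follows from (17) and Lemma A.2. Using (18) and that lemma,
$$|h_t|\le CBe^{\gamma_+t}\int_{t_1}^te^{\kappa r}\langle a\rangle^{1/2}w^{s(r)}\,dr\le\frac{CB}{\Lambda\kappa}e^{\gamma_+t}w^{s(t)}.$$
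The constant $C$ does not depend on $\Lambda$ or $t_1$. Taking $\Lambda=2C/\kappa$ forces $B=0$. Finitely many such intervals cover $(-\infty,t_0]$. ∎

### D.2 Convergence

**Lemma D.2.** *Consider a sequence of solutions as in Proposition C.2, with $A$ bounded, $T\to\infty$, $\delta'\to0$, and either $\beta\to\infty$ or $\beta=\infty$. Suppose that, in the chart at $o$, $\bar\mu\to f_0>0$ locally uniformly, where $f_0$ is constant. Suppose also that $\ell_t\to f_0e^{\gamma t}\xi$ in $C^1_{\rm loc}$ for each $t$, where $\xi\in\mathcal X$. Then $\mu\to f_0\nu$ in $\mathcal C$, where $\nu$ solves (1) and satisfies (3).*

*Proof.* By (9), masses and velocities are locally bounded. The paths are therefore precompact in $\mathcal C$. The first bound in (9) provides mass near $o$ at a fixed, very negative time. The second keeps this mass in a bounded set, so any limit is nonzero at all times.

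Along a convergent subsequence, the polynomial mass bound implies that $G\mu_t$ converges locally uniformly, together with its derivatives, to a positive limit. Hence the velocities converge, and the limit solves (1). Since $\bar v\to0$, the bounds (9) become (3). Lemma D.1 shows that the whole sequence converges. ∎

**Proof of Theorem 3.1.** Given $\xi$, start on $\mathbb R^m$ at time $-T$ from the density $1+\eta$, where $\eta$ is $e^{1-\gamma T}\xi$ truncated to $[-\frac12,\frac12]$. The equation for the displacement $u$ is a locally Lipschitz ODE in the space of bounded continuous fields. As in Step 1 above, its right side is bounded by $C(1+\|u\|_\infty)$, so the solution is global.

We have $|\eta-e^{1-\gamma T}\xi|\le Ce^{-2\gamma T}\xi^2$, $G\xi=e^{-1}\xi$ and $L\xi=\gamma\xi$. Lemma A.2 gives
$$|\ell_t-e^{\gamma t}\xi|+|\nabla(\ell_t-e^{\gamma t}\xi)|\le Ce^{\gamma_+t}e^{-(2\gamma-\gamma_+)T}\langle x\rangle^\theta.$$
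Thus (H) holds with $\bar\mu=1$ and with $A$ controlled by $\|\xi\|_{\mathcal X}$. Letting $T\to\infty$ in Lemma D.2 proves existence, and Lemma D.1 gives uniqueness.

The constants in (3) are uniform on bounded subsets of $\mathcal X$. The compactness argument of Lemma D.2 therefore applies to $\nu[\xi_i]$ whenever $\xi_i\to\xi$, and it proves continuity. The symmetries follow from uniqueness. ∎

**Proof of Theorem 3.2.** The asymptotics of $T$ are in Lemma B.1. Take $\gamma_\pm$ and $\bar\mu$ from Lemma C.1, then $\theta$ from Proposition C.2, and then $A$ from Lemma B.2. By Lemma B.3 and Skorokhod's theorem, every subsequence has a further subsequence on which the samples can be coupled so that, almost surely, (H) eventually holds, $A$ is bounded, and $\ell_t\to\sqrt{f(\omega)}e^{\gamma t}\Xi$. Lemma D.2 gives
$$\mu^U\to f(\omega)\,\nu[f(\omega)^{-1/2}\Xi].$$
This is (4), because $1/(2\gamma)=e/4$. The same argument applies jointly at two points.

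For almost every pair $(U,U')$, the covariance of $F(\mu^U)$ and $F(\mu^{U'})$ therefore tends to zero. By dominated convergence, $\int F(\mu^U)\,dU$ has mean tending to $\int F\,d\mathcal Q$ and variance tending to zero. ∎

## E The clustering phase

### E.1 Plane waves

**Lemma E.1.** *For $m=1$ and $\xi(x)=\cos\sqrt2x$, we have $\nu_t[\xi]\to\lambda\sum_{i\in\mathbb Z}\delta_{\lambda i}$ vaguely as $t\to\infty$.*

*Proof.* By uniqueness, $\nu_t$ is even and $\lambda$-periodic. In the variable $\vartheta=\sqrt2x$ it induces a probability measure on the circle. Let $\mathbb E_t$ denote the mean under this measure, and put $r_j=\mathbb E_t\cos j\vartheta$. Then
$$Z:=G\nu_t=1+2\sum_{j\ge1}e^{-j^2}r_j\cos j\vartheta\in(0,2).$$
Trajectories obey
$$\dot\vartheta=-b\sin\vartheta,\qquad b=\frac4Z\sum_{j\ge1}je^{-j^2}r_j\frac{\sin j\vartheta}{\sin\vartheta}.$$

By (17), $r_j=\mathbf 1_{j=1}\gamma^{-1}e^{\gamma t}+O(j^2e^{2\kappa t})$ as $t\to-\infty$. At sufficiently early times, therefore,
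$$r_1>0,\qquad|r_j|\le j^2r_1\quad\text{for all }j. \tag{19}$$
We have $|\sin j\vartheta|\le j|\sin\vartheta|$, $\sum_{j\ge2}j^4e^{-j^2}<0.31$ and $e^{-1}>0.36$. So (19) implies $b\ge r_1/10$. Conversely, as long as $b\ge0$,
$$|\dot r_j|=\big|\mathbb E_t[j\sin j\vartheta\;b\sin\vartheta]\big|\le j^2\,\mathbb E_t[b\sin^2\vartheta]=j^2\dot r_1.$$
By continuity, (19) persists forever and $r_1$ is nondecreasing. Thus $b$ is bounded below by a positive constant for $t\geq0$, and every trajectory in $(-\pi,\pi)$ tends to $0$. The fixed point $\pi$ carries no mass, because its mass is constant in time and tends to zero as $t\to-\infty$. ∎

**Proof of Theorem 4.3.** The Gaussian field $\Xi$ is stationary and isotropic. For $m\ge2$ its covariance vanishes at infinity, so it is mixing. These properties pass to $\nu[\Xi]$ by equivariance.

Let $\xi_j=\sum_{i\le m-j}\cos\sqrt2x_i$. For a product measure, $\log G\nu$ is a sum of functions of the separate coordinates. The product of $m-j$ copies of the solution in Lemma E.1 with $\mathrm{Leb}_{\mathbb R^j}$ therefore solves (1). By periodicity the one-dimensional bounds (3) and (17) are uniform in space, so this product satisfies (3) for $\xi_j$. It thus equals $\nu[\xi_j]$, and $\nu_t[\xi_j]\to\Pi_j$.

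We may take $O$ open. Choose $t_O$ so that $\nu_t[\xi_j]\in O$ for all $t\ge t_O$. By Theorem 3.1, the set $\{\xi:\nu_t[\xi]\in O\text{ for all }t\in I\}$ is an open neighborhood of $\xi_j$ in $\mathcal X$.

It remains to show that $\xi_j$ lies in the support of $s\Xi$. The support of a centered Gaussian measure on a separable Banach space is the closure of its Cameron–Martin space (Bogachev, 1998, Theorem 3.6.1). Here that space contains the functions $\int_{\mathbb S^{m-1}}\cos(\sqrt2\,\omega\cdot x)g(\omega)\,d\omega$ for all $g\in L^2$. Let $g$ run through an approximate identity at $e_i$. These functions are bounded by $1$ and converge locally uniformly to $\cos\sqrt2x_i$, so they converge in $\mathcal X$. Summing over $i$ finishes the proof. ∎

### E.2 Counting clusters

**Proof of Theorem 4.1.** Fix $I$. For a path in $\mathcal C$, let $k_{\epsilon,R}$ be the number of its clusters having an $\epsilon$-center in $B_R=B(0,R)$. This number is at most $C(1+R)^m$. We use three observations.

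- Condition (5) at a fixed point is open in $\mathcal C$. Hence $k_{\epsilon,R}$ is lower semicontinuous.
- Along a convergent sequence of paths, a limit of $\epsilon$-centers is an $\epsilon'$-center for every $\epsilon'>\epsilon$. Hence the upper semicontinuous envelope of $k_{\epsilon,R}$ is at most $k_{\epsilon',R'}$ whenever $\epsilon'>\epsilon$ and $R'>R$.
- On bounded sets the charts distort distances by a factor $1+o(1)$. This is absorbed by an arbitrarily small change of $\epsilon$ and $R$.

Average over $o\in M$ the number of clusters with a center in $B(o,R)$. Up to factors $1+o(1)$, the result lies between $\mathcal N_{\epsilon,I}|B_R|/|M|$ and $\mathcal N_{\epsilon,I}|B_{R+1}|/|M|$. Put $E(\epsilon,R)=\int k_{\epsilon,R}\,d\mathcal Q$. For $\epsilon_-<\epsilon<\epsilon_+$, Theorem 3.2 and the portmanteau theorem give
$$\frac{E(\epsilon_-,R-1)}{|B_{R+1}|}-o_{\mathbb P}(1)\le\frac{\mathcal N_{\epsilon,I}}{|M|}\le\frac{E(\epsilon_+,R+1)}{|B_R|}+o_{\mathbb P}(1).$$
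Define $c(\epsilon,I)=\limsup_{R\to\infty}E(\epsilon,R)/|B_R|$, which is nondecreasing in $\epsilon$. Then
$$c(\epsilon_-,I)-o_{\mathbb P}(1)\le\mathcal N_{\epsilon,I}/|M|\le c(\epsilon_+,I)+o_{\mathbb P}(1). \tag{20}$$
This proves part 1.

By stationarity, there are constants $c_d,C_d>0$ with
$$c_d\,\mathcal Q(0\text{ is an }\epsilon\text{-center})\le c(\epsilon,I)\le C_d\,\mathcal Q(B_1\text{ contains an }\epsilon\text{-center}).$$
For the lower bound, test the points of $4\mathbb Z^m$. For the upper bound, cover $B_R$ by unit balls.

As $t\to-\infty$, the limit (4) tends to a constant density, which has no $\epsilon'$-center for any $\epsilon'<1/4$. With the second observation, this proves part 2.

Since $\lambda>4$, the condition
$$\nu(B(0,\epsilon/2))>(1-\epsilon/2)\max\{1,\nu(\bar B(0,4-\epsilon/2))\}$$
defines a neighborhood $O$ of $\Pi_0$. If $\nu_t\in O$ throughout $I$, then $0$ is an $\epsilon/2$-center of $f(\omega)\nu$. Theorem 4.3 therefore gives $c(\epsilon/2,I)>0$ for $I\subset[t_O,\infty)$. With (20), this proves the lower bound in part 3. The upper bound follows from the separation of the clusters. ∎

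### E.3 A bound on the mean speed

**Proof of Theorem 4.2.** Partition $M$ into the Voronoi cells $V$ of a maximal $1$-separated set. For any finite measure $\mu$, we have $G\mu\ge c\,\mu(V)$ on $V$. Hence, for every $y$,
$$\int\frac{G(x,y)|x-y|}{G\mu(x)}\,\mu(dx)\le C\sum_V\sup_{x\in V}G(x,y)|x-y|\le C_1.$$
Integrating against $\mu(dy)$ gives $\int|v[\mu]|\,d\mu\le C_1\mu(M)$. So between times $s$ and $t$, at most $\alpha N/3$ tokens move farther than $D=3C_1(t-s)/\alpha$.

Let $\chi\ge0$ be a continuous radial function on $\mathbb R^m$ with integral one and support in $B_1$. Set $h(o)=\int\chi\,d\mu^U_s$, where $o=\sqrt\beta\,Ue_d$. This is a convolution of $\mu_s$ with a radial kernel of integral $1+o(1)$, so $|M|^{-1}\int h\to1$. By Theorem 3.2, $|M|^{-1}\int\min(h,\max f)$ converges in probability to a constant. By (3), this constant tends to $1$ as $s\to-\infty$.

We can therefore fix $s<0$ such that $\int(h-\max f)_+\le\alpha|M|/6$ w.h.p. On this event, every Borel set $E\subset M$, with unit neighborhood $E^+$, satisfies
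$$\mu_s(E)\le2\int_{E^+}h\le2(\max f)|E^+|+\alpha|M|/3.$$

Suppose that $k$ unit balls of $M$ contain $\alpha N$ tokens at time $t\ge0$. The concentric balls of radius $D+1$ then have $\mu_s$-mass at least $2\alpha|M|/3$. It follows that $Ck(D+2)^m\ge\alpha|M|/3$, which is the claimed bound. ∎
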